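# Exact Worst-Case Orders of the Modulus-Based Shamanskii-Like Levenberg–Marquardt Method at Degenerate Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The modulus-based Shamanskii-like Levenberg–Marquardt method for nonlinear complementarity problems takes $r$ steps with each generalized Jacobian, and its smooth prototype has order $r+1$. This paper determines how much of that order survives at a degenerate solution, assuming that the Jacobian of the problem is locally Lipschitz and is a P-matrix at the solution. With exactly one degenerate index and $r\ge3$, the worst-case R-order is exactly $\sqrt{2\lfloor r/2\rfloor+4}$. Suppose further that the problem is twice continuously differentiable, the regularization exponent lies in $(1,2]$, and an explicit condition holds that is generic at nonzero solutions. For $r\ge5$, the worst-case order is then exactly $\sqrt{2r+4-2(r+1)/\ell}$, where $\ell$ is the least prime factor of $r+1$. With two or more degenerate indices, the worst-case order is 2 for every $r\geq2$.

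**Index Terms**—Convergence order, degenerate solution, Levenberg–Marquardt method, nonlinear complementarity problem, Shamanskii method.

## I. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a vector $z$ with
$$z\ge0,\qquad F(z)\ge0,\qquad z^TF(z)=0.\tag{1}$$
The modulus substitution $z=|x|+x$, used by Bai [1] for linear problems, turns (1) into
$$H(x):=F(|x|+x)+x-|x|=0.\tag{2}$$
An index $j$ is *degenerate* at a solution $z^*$ if $z_j^*=F_j(z^*)=0$. Each such index places the root of (2) on a kink of the modulus.

For smooth equations, Shamanskii [2] obtained order $r+1$ by using one Jacobian for $r$ consecutive steps. Fan [3] and Chen and Ma [4] proved the same order for Levenberg–Marquardt (LM) methods. Hu et al. [5] applied a multi-step LM method to (2). Ding, Fang, Wang, and Sheng [6] then carried the method of [4] over to (2), with the LM parameter $\mu\|H(x_k)\|^\delta$, $\delta\in[1,2]$. Their non-smooth Shamanskii-like LM (NSLM) method is the subject of this paper. No local rate is given in [6], and a quarter of the indices are degenerate at the solutions planted in its test problems.

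Without Jacobian reuse, kinks do not prevent quadratic convergence at regular roots. This was shown by Kojima and Shindo [7] for Newton's method and by Qi, Xiao, and Zhang [8] for an LM method. With reuse, Alphonse, Dvurechensky, and Sirotenko [9] recently proved superlinear convergence of a semismooth Newton method under Dennis–Moré-type conditions. Their explicit orders concern the version without reuse. These results leave open what the extra $r-1$ steps achieve on a kink.

This paper answers that question for the NSLM method. Let $r\ge2$, let $\ell$ be the least prime factor of $r+1$, and put
$$a=\lceil r/2\rceil+1,\qquad b=\lfloor r/2\rfloor+2,\qquad \hat b=r+2-\frac{r+1}{\ell},$$
$$q_r=\min\{a,\sqrt{2b}\},\qquad \hat q_r=\min\{a,\sqrt{2\hat b}\}.\tag{3}$$
Assume that $F'$ is Lipschitz near $z^*$ and that $F'(z^*)$ is a P-matrix. The following results are proved.

1. With one degenerate index, the worst-case R-order is $q_r$, which grows like $\sqrt r$.
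2. With one degenerate index and $\delta\in(1,2]$, the worst-case R-order over $C^2$ problems satisfying Assumption 2 below is $\hat q_r$. That assumption is generic when $z^*\ne0$.
3. With two or more degenerate indices, the worst-case R-order is 2.

The proofs follow the side of the kink on which each iterate falls and group consecutive iterations. An idea of this kind was used by Potra, Qi, and Sun [10] for the scalar secant method. Here, every step taken with the Jacobian of the wrong side resets the error, to leading order, to one fixed direction. This limits how often order can be lost. It also makes the inner iteration periodic, which is how divisibility enters.

Section II collects notation and two lemmas, and Section III states the method and its error recursion. The lower bounds on the order are proved in Section IV and shown to be attained in Section V. Section VI concludes the paper.

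## II. PRELIMINARIES

The norm is Euclidean, and $|x|$ is taken by components. The set $\partial|x|$ consists of the diagonal matrices $D$ with entries in $[-1,1]$ and $Dx=|x|$. A matrix $M$ is a P-matrix if every $y\ne0$ has an index $j$ with $y_j(My)_j>0$.

**Assumption 1:** The point $z^*$ solves (1), $F'$ is Lipschitz near $z^*$, and $M=F'(z^*)$ is a P-matrix.

This assumption is in force throughout. The root of (2) corresponding to $z^*$ is $x^*=(z^*-F(z^*))/2$, and the degenerate indices are those where $x^*$ vanishes. For $D\in\partial|x^*|$, define
$$A_D=M(I+D)+I-D.$$

**Lemma 1:** The matrices $A_D$ are nonsingular, with uniformly bounded inverses.

*Proof.* Let $A_Dv=0$ and $y=(I+D)v$. Then $y_j(My)_j=-(1-D_{jj}^2)v_j^2\le0$ for all $j$, so $y=0$. Hence $(I-D)v=0$ as well, and $v=0$. The bound follows from compactness of $\partial|x^*|$. □

**Definition 1:** Let $x_k\to x^*$ and $\varepsilon_k=\|x_k-x^*\|$. The R-order of $\{x_k\}$ is
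$$\liminf_{k\to\infty}\big(\log(1/\varepsilon_k)\big)^{1/k}.$$
It is $\infty$ if the sequence reaches $x^*$. For orders above one, this is the usual notion [11].

**Lemma 2:** Suppose $0<\varepsilon_k\to0$ and $\varepsilon_{k+1}\le C\varepsilon_k^{n_k}$ for large $k$, where $n_k\ge2$.

1. The R-order is at least $\liminf(n_0\cdots n_{k-1})^{1/k}$. Equality holds if also $\varepsilon_{k+1}\ge C^{-1}\varepsilon_k^{n_k}$ for large $k$.
2. Suppose the large indices are split into groups of at most three, and each initial segment of the indices cuts at most one group. If the $n_k$ in every group have geometric mean at least $q$, then the R-order is at least $q$.

*Proof.* Take $C\ge1$. The two estimates give $C\varepsilon_{k+1}\le(C\varepsilon_k)^{n_k}$ and $\varepsilon_{k+1}/C\ge(\varepsilon_k/C)^{n_k}$. Iterating from an index with $C\varepsilon_k<1$ proves 1). In 2), the product $n_0\cdots n_{k-1}$ is at least a positive constant times $q^k$. □

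## III. NSLM METHOD

**Algorithm NSLM** [6]

**Input** $x_0\in\mathbb R^n$, $r\ge2$, $\mu>0$, $\delta\in[1,2]$, $\rho\in(0,1)$. Set $k=0$.

**Step 1** Put $z_k=|x_k|+x_k$, choose any $D_k\in\partial|x_k|$, and form
$$V_k=F'(z_k)(I+D_k)+I-D_k,\qquad t_k=\mu\|H(x_k)\|^\delta.$$
Stop if $V_k^TH(x_k)=0$.

**Step 2** Starting from $x_{k,0}=x_k$, compute
$$x_{k,i+1}=x_{k,i}-(V_k^TV_k+t_kI)^{-1}V_k^TH(x_{k,i}),\qquad 0\le i<r.$$

**Step 3** If $\|H(x_{k,r})\|\le\rho\|H(x_k)\|$, accept $x_{k+1}=x_{k,r}$. Otherwise, obtain $x_{k+1}$ from the non-monotone line search of [6]. Increase $k$ and return to Step 1.

In [6], the parameter and stopping test are printed with $F_k$, and the acceptance test has an unspecified inner index. They are read here with $H(x_k)$ and $x_{k,r}$, in agreement with the analysis given there.

Each pass through Steps 1–3 is called an *iteration*, and it consists of $r$ *steps*. Write $e_{k,i}=x_{k,i}-x^*$ and $e_k=e_{k,0}$. Constants in $O(\cdot)$ may depend on $F,r,\mu,\delta$, but not on $k$ or $D_k$.

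**Lemma 3:** If $\varepsilon_k>0$ is small enough, the algorithm does not stop, $x_{k,r}$ is accepted, and
$$e_{k,i+1}=A_{D_k}^{-1}(I-M)\big(|x_{k,i}|-D_kx_{k,i}\big)+O(\varepsilon_k\|e_{k,i}\|).\tag{4}$$
Moreover, $\|e_{k,i+1}\|=O(\|e_{k,i}\|)$, and $\|e_{k,i}\|=O(\varepsilon_k^2)$ for $1\le i\le r$.

*Proof.* For $x=x^*+e$ near $x^*$, every $D\in\partial|x|$ belongs to $\partial|x^*|$, and
$$H(x)=F((I+D)x)+(I-D)x=A_De+O(\|e\|^2).\tag{5}$$
By Lemma 1, $\|H(x)\|$ lies between two positive multiples of $\|e\|$. The matrix $V_k=A_{D_k}+O(\varepsilon_k)$ is nonsingular, so the algorithm does not stop. Further,
$$(V_k^TV_k+t_kI)^{-1}V_k^T=W_k^{-1},\qquad W_k:=V_k+t_kV_k^{-T}=A_{D_k}+O(\varepsilon_k).$$
Let $D\in\partial|x_{k,i}|$. As long as $\|e_{k,i}\|=O(\varepsilon_k)$, equation (5) yields
$$e_{k,i+1}=(I-A_{D_k}^{-1}A_D)e_{k,i}+O(\varepsilon_k\|e_{k,i}\|).\tag{6}$$
Thus $\|e_{k,i+1}\|=O(\|e_{k,i}\|)$, and (6) holds for all $i<r$ by induction. Since $A_{D_k}-A_D=(I-M)(D-D_k)$ and $(D-D_k)x^*=0$, it is equivalent to (4).

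The first term of (4) vanishes for $i=0$. Hence $\|e_{k,i}\|=O(\varepsilon_k^2)$ for $i\ge1$, and the acceptance test is passed. □

The method therefore converges locally with order at least 2 and eventually makes no use of the line search. If no index is degenerate, the first term of (4) always vanishes, and the known order $r+1$ is recovered.

## IV. NSLM METHOD AND LOCAL CONVERGENCE ORDER

Except in Definition 2 and Lemma 5, this section assumes that index 1 is the only degenerate index. Let $u$ be the first coordinate vector. Write $A_\sigma$ for $A_D$ with $D_{11}=\sigma\in[-1,1]$, and define
$$p=A_0^{-1}(I-M)u,\qquad p_1=u^Tp.$$
Then $A_\sigma=A_0(I-\sigma pu^T)$, so Lemma 1 forces $|p_1|<1$. Also, $A_\sigma p=(1-\sigma p_1)(I-M)u$. With $\sigma_k=(D_k)_{11}$ and $s=u^Te_{k,i}$, recursion (4) becomes
$$e_{k,i+1}=\frac{|s|-\sigma_ks}{1-\sigma_kp_1}\,p+O(\varepsilon_k\|e_{k,i}\|).\tag{7}$$
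The coefficient of $p$ is never negative.

If $p_1\ne0$, call $\{e:p_1u^Te>0\}$ the *home side* and $\{e:p_1u^Te<0\}$ the *far side*. Put $c_0=|p_1|/(2\|p\|)$, fix any $\eta\in(0,c_0]$, and let
$$\mathcal C=\Big\{e\ne0:\ \Big\|\frac e{\|e\|}-\frac p{\|p\|}\Big\|\le\eta\Big\}.$$
Every $e\in\mathcal C$ lies on the home side and satisfies $|u^Te|\ge c_0\|e\|$. Statements about where a step starts or ends refer to its error vector.

**Lemma 4:** Let $p_1\ne0$. There is a constant $K$ with the following property. Call a step *fast* if $\|e_{k,i+1}\|\le K\varepsilon_k\|e_{k,i}\|$, and *slow* otherwise. Then, for small $\varepsilon_k>0$:

1. The first step is fast, and every slow step ends in $\mathcal C$.
2. The iteration has one of two types. In type I, every step starting in $\mathcal C$ is fast. In type II, every step starting in $\mathcal C$ ends in $\mathcal C$.
3. An iteration starting on the home side has type I.

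*Proof.* A step starting at $0$ is fast. For $e=e_{k,i}\ne0$, write (7) as $e_{k,i+1}=cp+w$, where $c\ge0$ and $\|w\|\le C\varepsilon_k\|e\|$. Choose $K_0$ so that the closed ball of radius $C/K_0$ about $p$ lies in $\mathcal C$, and put $K=C+K_0\|p\|/c_0$. Then
$$c\ge K_0\varepsilon_k\|e\|\ \Rightarrow\ e_{k,i+1}\in\mathcal C,\qquad c\le\frac{K_0}{c_0}\varepsilon_k\|e\|\ \Rightarrow\ \text{the step is fast}.\tag{8}$$
Since $c_0<1$ and the first step has $c=0$, statement 1) follows.

For $e\in\mathcal C$, the coefficient is $c=\theta_k|u^Te|$, where
$$\theta_k=\frac{1-\sigma_k\operatorname{sign}p_1}{1-\sigma_kp_1}.$$
Assign type I if $\theta_k\le K_0\varepsilon_k/c_0$, and type II otherwise. Statement 2) follows from (8) and $c_0\|e\|\le|u^Te|\le\|e\|$. If $e_k$ is on the home side, then $\theta_k=0$, which gives 3). □

**Theorem 1:** Suppose Assumption 1 holds and exactly one index is degenerate. For every $\delta\in[1,2]$, each NSLM sequence converging to $x^*$ has R-order at least $q_r$.

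*Proof.* It suffices to consider sequences that never reach $x^*$, and large $k$.

If $p_1=0$, then (7) gives $u^Te_{k,i+1}=O(\varepsilon_k\|e_{k,i}\|)$. A second application gives $\|e_{k,i+2}\|=O(\varepsilon_k\|e_{k,i}\|)$. Both $e_{k,1}$ and $e_{k,2}$ are $O(\varepsilon_k^2)$, so $\varepsilon_{k+1}=O(\varepsilon_k^a)$, and the claim follows.

Let $p_1\ne0$, and let $n_k$ be one plus the number of fast steps in iteration $k$. By Lemmas 3 and 4, $n_k\ge2$ and $\varepsilon_{k+1}=O(\varepsilon_k^{n_k})$. Call an iteration *stalled* if it has type II and contains a slow step. By Lemma 4, a stalled iteration ends in $\mathcal C$ and does not start on the home side.

Every other iteration satisfies
$$n_k\ge a,\qquad\text{and}\qquad n_k\ge b\ \text{ if } e_{k+1}\notin\mathcal C.\tag{9}$$
Indeed, in type II it has $n_k=r+1$. In type I, the first step is fast and no two slow steps are adjacent, so at most $\lfloor r/2\rfloor$ steps are slow. If $e_{k+1}\notin\mathcal C$, the last step is fast too, and at most $\lfloor(r-1)/2\rfloor$ are slow. These counts give (9).

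If iteration $k$ is stalled, then $e_k\notin\mathcal C$. Hence iteration $k-1$ is not stalled, and $n_{k-1}n_k\ge2b$. Pair each stalled iteration with its predecessor and leave the others single. The pairs are disjoint, so Lemma 2 gives the order $\min\{a,\sqrt{2b}\}$. □

A finer result requires the leading term of each step. In the next definition and lemma, $F$ is $C^2$ near $z^*$, and any positive number of indices may be degenerate.

If all degenerate components of $v$ are nonzero, let $D(v)$ be the only element of $\partial|x^*+\tau v|$ for small $\tau>0$. With $D=D(v)$ and $A=A_D$, define
$$B_vw=A^{-1}F''(z^*)[(I+D)v,(I+D)w],\qquad R_v=\begin{cases}\mu\|Av\|(A^TA)^{-1},&\delta=1,\\0,&\delta>1.\end{cases}$$

**Definition 2:** Put $w^0=v$, $w^1=(\tfrac12B_v+R_v)v$, and $\nu_1=2$. For $1\le i<r$, put
$$(w^{i+1},\nu_{i+1})=\begin{cases}\big((B_v+R_v)w^i,\ \nu_i+1\big),&D(w^i)=D,\\ \big((I-A^{-1}A_{D(w^i)})w^i,\ \nu_i\big),&D(w^i)\ne D.\end{cases}$$
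A step of the second kind is a *mismatch*. The vector $v$ is *regular* if all degenerate components of $w^0,\dots,w^r$ are nonzero. In that case, set $\Phi(v)=w^r$ and $N(v)=\nu_r$.

Thus $N(v)$ is $r+1$ minus the number of mismatches. The regular vectors form an open cone. On this cone the $w^i$ are continuous, and the pattern of mismatches is locally constant and unchanged by positive scaling.

**Lemma 5:** If $e_k=\tau v$ with $v$ regular, then, as $\tau\downarrow0$,
$$e_{k,i}=\tau^{\nu_i}(w^i+o(1)),\qquad 1\le i\le r,$$
uniformly on compact sets of regular vectors.

*Proof.* Taylor expansion gives
$$A^{-1}W_k=I+\tau(B_v+R_v)+o(\tau)\tag{10}$$
and $A^{-1}H(x_k)=\tau v+\frac12\tau^2B_vv+o(\tau^2)$. Substitution in $e_{k,1}=W_k^{-1}(W_ke_k-H(x_k))$ proves the case $i=1$.

Suppose the claim holds for some $i\ge1$. By regularity, $\partial|x_{k,i}|=\{D(w^i)\}$ for small $\tau$. At a mismatch, the claim for $i+1$ follows from (6). Otherwise, (5) gives
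$$e_{k,i+1}=W_k^{-1}(W_k-A)e_{k,i}+O(\tau^{2\nu_i}),$$
and the claim follows from (10), because $2\nu_i>\nu_i+1$. On a compact set of regular vectors, the degenerate components of the $w^i$ are bounded away from zero, so all these estimates are uniform. □

Return to the case of one degenerate index. As in (7), a mismatch produces
$$w^{i+1}=\frac{2|u^Tw^i|}{1-\sigma p_1}\,p,\qquad\sigma=\operatorname{sign}(u^Tv).\tag{11}$$

**Assumption 2:** The mapping $F$ is $C^2$ near $z^*$, $p_1\ne0$, and $u^TB_p^{\,j}p\ne0$ for $j=1,\dots,r$.

If $z^*\ne0$, these inequalities hold on an open dense set of pairs $(M,F''(z^*))$ with $M$ a P-matrix. Openness is clear. For density, note that $p_1=0$ is equivalent to $\det A_1=\det A_{-1}$, a polynomial equation that fails at $M=2I$. Choose $j$ with $z_j^*>0$, and perturb $M$ so that $p_1M_{j1}\ne0$. Row $j$ of $A_\sigma p=(1-\sigma p_1)(I-M)u$ then shows that $(I+D(p))p\ne0$. Some choice of $F''(z^*)$ therefore gives $B_pp=p$, so each of the remaining expressions is a nonzero polynomial in $F''(z^*)$.

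Under Assumption 2, define the *period* $P$ as the least integer in $\{2,\dots,r+1\}$ for which $B_p^{P-1}p$ is on the far side. Set $P=r+2$ if there is none. For $\delta>1$, Definition 2 and (11) show that $p$ is regular and that, for $v=p$,
$$w^i\text{ is a positive multiple of }B_p^{\,i\bmod P}p,\qquad N(p)=r+1-\lfloor r/P\rfloor.\tag{12}$$

**Theorem 2:** Suppose Assumptions 1 and 2 hold, exactly one index is degenerate, and $\delta\in(1,2]$. Each NSLM sequence converging to $x^*$ has R-order at least $\hat q_r$.

*Proof.* For odd $r$, $\hat b=b$ and Theorem 1 applies. Let $r$ be even. Choose $\eta$ so small that every $v\in\mathcal C$ is regular, with each $w^i$ on the same side as for $v=p$. Use the notation from the proof of Theorem 1.

If only finitely many iterations are stalled, the order is at least $a$ by (9). Assume that infinitely many are, and let $k$ be a large stalled index. Then $e_{k+1}\in\mathcal C$. By Lemma 5, $n_{k+1}$ may be replaced by $N(p)$, and $e_{k+2}$ lies on the same side as $\Phi(p)$.

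*Case 1: $P$ divides $r$.* For every $v\in\mathcal C$ the last step is a mismatch, so $\Phi(v)$ is a positive multiple of $p$. By Lemma 5, all later iterations start in $\mathcal C$. None of them is stalled, which is a contradiction.

*Case 2: $P$ divides $r+1$.* Then $P\ge\ell$, and
$$N(p)=r+2-\frac{r+1}{P}\ge\hat b.$$
Pair each stalled iteration with its successor, which is not stalled. The exponents of each pair have product at least $2\hat b$, and the remaining exponents are at least $a$. Lemma 2 gives the claim.

*Case 3: $P$ divides neither $r$ nor $r+1$.* Then $P\ge3$ and $\lfloor r/P\rfloor\le(r-1)/3$, so $N(p)\ge(2r+4)/3$. By (12), $\Phi(p)$ is on the home side. Hence the next stalled index $k'$ satisfies $k'\ge k+3$, and $n_{k'-1}\ge b$ by (9).

Group the three iterations $k$, $k+1$, and $k'-1$. With $X=\sqrt{2r+2}$, their exponents have product at least
$$2bN(p)\ge\frac{(r+4)(2r+4)}3=\frac{(X^2+6)(X^2+2)}6>X^3,$$
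because
$$(X^2+6)(X^2+2)-6X^3=(X^2-3X-1)^2+(X-3)^2+2.$$
Since $\hat b\le r+1$, it follows that $X\ge\hat q_r$. The remaining exponents are at least $a$, and Lemma 2 completes the proof. □

## V. SHARPNESS RESULTS

**Definition 3:** A $C^2$ mapping $F$ *attains the order $q$ stably* if there is a cone $\mathcal K$ with nonempty interior that has the following property. Consider any $C^2$ mapping with the same value as $F$ at $z^*$ and sufficiently close first and second derivatives there. For that mapping, all sufficiently small nonzero $e_0\in\mathcal K$ give NSLM sequences of R-order exactly $q$.

**Lemma 6:** Let $F$ be $C^2$, and let $\mathcal K$ be a closed cone with nonempty interior, with its origin removed. Suppose that, for all $v\in\mathcal K$, both $v$ and $\Phi(v)$ are regular and
$$N(v)=N_1,\qquad N(\Phi(v))=N_2,\qquad\Phi(\Phi(v))\in\operatorname{int}\mathcal K.$$
Then $F$ attains the order $\sqrt{N_1N_2}$ stably.

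*Proof.* Let $e_k=\tau v$ with $v$ a unit vector in $\mathcal K$. Two applications of Lemma 5 give, uniformly in $v$,
$$e_{k+1}=\tau^{N_1}(\Phi(v)+o(1)),\qquad e_{k+2}=\tau^{N_1N_2}\big(\Phi(\Phi(v))+o(1)\big).$$
For small $e_0\in\mathcal K$, it follows that $e_k\in\mathcal K$ for all even $k$. Both estimates of Lemma 2 then hold, with exponents alternating between $N_1$ and $N_2$.

The $w^i$ depend continuously on $(v,F'(z^*),F''(z^*))$ as long as $v$ is regular. The unit vectors of $\mathcal K$ form a compact set, so the hypotheses persist under small changes of these derivatives. □

**Theorem 3:** Fix $r\ge2$, $\mu>0$, and $\delta\in[1,2]$. There are problems satisfying Assumption 1 with the following properties.

1. If $\delta>1$, a quadratic mapping on $\mathbb R^2$ with one degenerate index satisfies Assumption 2 and attains $\hat q_r$ stably.
2. If $\delta=1$, a quadratic mapping on $\mathbb R^2$ with one degenerate index attains $q_r$ stably.
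3. If $\delta>1$, a mapping on $\mathbb R^2$ with one degenerate index has an NSLM sequence of R-order exactly $q_r$.
4. For every $m\ge2$, a quadratic mapping with $m$ degenerate indices has an NSLM sequence of R-order exactly 2. For $m=2$, this order is attained stably.

*Proof.* Parts 1)–3) are built on one family. Let
$$z^*=\begin{pmatrix}0\\1\end{pmatrix},\qquad L=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad\begin{pmatrix}\xi\\\zeta\end{pmatrix}=L(z-z^*).$$
For a symmetric matrix $S$ and $\gamma>0$, let $F$ be the gradient with respect to $z$ of
$$\varphi=\tfrac12(\xi^2+\zeta^2)+\tfrac14\big(3S_{11}\xi^2\zeta+3S_{12}\xi\zeta^2+S_{22}\zeta^3\big)+\tfrac\gamma6\xi^3.$$
Then $F(z^*)=0$, only index 1 is degenerate, and $M=L^TL$ is positive definite. Direct calculation gives
$$A_1=2M=\begin{pmatrix}2&-2\\-2&4\end{pmatrix},\quad A_{-1}=\begin{pmatrix}2&-2\\0&4\end{pmatrix},\quad p=\frac13\begin{pmatrix}1\\1\end{pmatrix},\quad B_p=L^{-1}SL.$$
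In particular, the vectors $w^i$ for $v=p$ do not depend on $\gamma$. When $p$ is regular, two facts hold.

(A) *If the last step for $p$ is a mismatch, the order $N(p)$ is attained stably.* By (11), $\Phi(v)$ is a positive multiple of $p$ for all $v$ near $p$. Lemma 6 applies to a narrow cone about $p$.

(B) *If $v=\Phi(p)$ has $v_1<0$ and $v_2\ne0$, the order $\sqrt{2N(p)}$ is attained stably for large $\gamma$.* For this $v$, the first component of $w^1$ equals $\gamma v_2^2/2$ plus a term independent of $\gamma$. For large $\gamma$, the vector $w^1$ is therefore on the home side. By (11), all remaining steps are mismatches. Near $v$, it follows that $N=2$ and that $\Phi$ takes values in the positive multiples of $p$. Lemma 6 again applies to a narrow cone about $p$.

1) Given $P\in\{2,\dots,r+1\}$, put $\lambda=6^{1/(P-3/2)}$. Let $S$ have eigenvectors $(1,2)^T$ and $(2,-1)^T$, with eigenvalues $1$ and $\lambda$, respectively. Then
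$$B_p^{\,j}p=\tfrac1{15}\big(6-\lambda^j,\ 4+\lambda^j\big)^T.$$
Assumption 2 holds, and the period is $P$. By (12), (A), and (B), the following orders are attained stably:
$$r+1-\frac rP\quad\text{if }P\mid r,\qquad\qquad\sqrt{2\Big(r+2-\frac{r+1}P\Big)}\quad\text{if }P\mid r+1.\tag{13}$$
The choice $P=\ell$ gives $\sqrt{2\hat b}$, which equals $\hat q_r$ for odd $r$. For even $r$, the choice $P=2$ gives $a$. Thus $\hat q_r$ is attained in all cases.

2) Here $R_p=\frac\mu6M^{-2}$. For $\beta>0$, choose $S=-\beta I-\frac\mu6(LL^T)^{-2}$. For $v=p$, this gives
$$B_p+R_p=-\beta I,\qquad u^Tw^1=\frac{4\mu-3\beta}{18}.$$

If $\beta=2\mu$, then $w^1$ is on the far side, and $w^2,w^3,\dots$ are positive multiples of $p,-p,\dots$ in turn. For $r=2$, (A) gives the order $2=q_2$. For odd $r$, there are $(r-1)/2$ mismatches, so $N(p)=b$, and (B) gives $\sqrt{2b}=q_r$.

For even $r\ge4$, take $\beta=\mu$. Now $w^1$ is on the home side, $w^2$ is on the far side, and $w^3,w^4,\dots$ are positive multiples of $p,-p,\dots$ in turn. There are $r/2-1$ mismatches. Again $N(p)=b$, and (B) gives $\sqrt{2b}=q_r$.

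3) If $r$ is odd or $r=2$, then $q_r=\hat q_r$ and part 1) applies. Let $r\ge4$ be even, and take $S=-3I$. Consider first an auxiliary iteration in which $F'(z_k)$ is replaced by
$$F'(z_k)+3h_kM,\qquad h_k=u^Tz_k.\tag{14}$$
This changes $V_k$ by $O(\varepsilon_k)$, and (10) holds with $R_v=6\max\{v_1,0\}I$. The proofs of Lemmas 3, 5, and 6 and of (B) apply unchanged with this $R_v$.

For $v=p$, one finds $w^1=p/2$ and $B_p+R_p=-I$. This is the last pattern in part 2). For large $\gamma$ and small $e_0$ along $p$, the auxiliary sequence therefore has order $\sqrt{2b}$. For even $k$, $e_k$ lies in a narrow cone about $p$, so $h_k$ is comparable to $\varepsilon_k$. For odd $k$, $h_k=0$.

It remains to realize (14) by an actual mapping. Fix an even $k$, and consider the first components of the other evaluation points $|x_{j,i}|+x_{j,i}$, $0\le i<r$.

- Points on the far side have first component 0.
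- Later points have first component $O(\varepsilon_k^2)$.
- For $j=k-1$ and $i\ge1$, the first component is $(2^{r-i}+o(1))h_k$. This follows from Lemma 5, because each mismatch (11) with $\sigma=-1$ halves the first component.
- Points on the home side with $j\le k-2$ have first component at least $c\,\varepsilon_{j+1}\ge c\,\varepsilon_{k-1}$, for a constant $c>0$, by Lemma 5.

Since $\varepsilon_k=O(\varepsilon_{k-1}^2)$, all these numbers differ from $h_k$ by at least $h_k/2$ when $\varepsilon_0$ is small. The closed balls with centers $z_k$ and radii $h_k/4$, for even $k$, are then disjoint and contain no other evaluation point.

Let $\psi$ be smooth, equal to 1 near 0, and supported in the ball of radius $1/4$. Define
$$\tilde F(z)=F(z)+\sum_{k\text{ even}}3h_k\,\psi\Big(\frac{z-z_k}{h_k}\Big)M(z-z_k).$$
The terms have disjoint supports, $C^1$ norms $O(h_k)$, and uniformly bounded second derivatives. Their sum thus has a Lipschitz derivative and vanishes, together with that derivative, at $z^*$. Hence $\tilde F$ satisfies Assumption 1. It agrees with $F$ at every evaluation point, and $\tilde F'(z_k)$ equals (14). The auxiliary sequence is therefore an NSLM sequence for $\tilde F$.

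4) Let $z^*=0\in\mathbb R^2$, write $z=(\xi,\zeta)^T$, and let $F$ be the gradient of
$$\varphi=\tfrac54(\xi^2+\zeta^2)-\xi\zeta+\gamma\big(\xi^2\zeta+\xi\zeta^2-\tfrac23\xi^3-\tfrac23\zeta^3\big).$$
Both indices are degenerate, and $M$ is positive definite. For $D=\operatorname{diag}(1,-1)$ and $g=(-4,1)^T$,
$$A_D=\begin{pmatrix}5&0\\-2&2\end{pmatrix},\qquad A_{-D}=\begin{pmatrix}2&-2\\0&5\end{pmatrix},\qquad(I-A_D^{-1}A_{-D})g=\tfrac12g.$$
Let $\mathcal K=\{v:v_1>0,\ -5v_1\le v_2\le-3v_1\}$, and let $\mathcal K'$ be its image under exchange of the coordinates. Then $g\in\operatorname{int}\mathcal K'$.

For $v\in\mathcal K$, one has $D(v)=D$ and $\frac12B_vv=\frac25\gamma v_1^2g$, while $R_v$ does not depend on $\gamma$. By induction on $i$, as $\gamma\to\infty$,
$$w^i/\gamma\to2^{1-i}\cdot\tfrac25v_1^2g,\qquad1\le i\le r,$$
uniformly on the unit vectors of $\mathcal K$. For large $\gamma$, every step after the first is thus a mismatch. Hence $N=2$ on $\mathcal K$ and $\Phi(\mathcal K)\subset\operatorname{int}\mathcal K'$. By symmetry, the same holds with the cones exchanged, and Lemma 6 gives the order 2.

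For $m>2$, append $m-2$ coordinates on which $F$ is the identity, and start them at zero. They remain zero and do not affect the first two coordinates. □

Multiplying the cubic part of either $\varphi$ by a suitable cutoff near $z^*$ makes $\varphi$ strongly convex on the whole space without changing it locally. The stable examples therefore occur among strongly convex minimization problems with nonnegativity constraints.

Table I evaluates the proved formulas.

**TABLE I: Guaranteed R-orders under Assumption 1**

| $r$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| No degenerate index | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
| One, with Assumption 2 and $\delta>1$ | 2 | $\sqrt6$ | 3 | $\sqrt8$ | $\sqrt{14}$ | $\sqrt{10}$ | $\sqrt{14}$ | $\sqrt{12}$ | $\sqrt{22}$ |
| One | 2 | $\sqrt6$ | $\sqrt8$ | $\sqrt8$ | $\sqrt{10}$ | $\sqrt{10}$ | $\sqrt{12}$ | $\sqrt{12}$ | $\sqrt{14}$ |
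| Two or more | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 |

The second row is not monotone in $r$, and the same effect occurs on a single problem. Take $\delta>1$, $P=2$, and a large $\gamma$ in part 1). By (13), small initial errors along $p$ give the order $r/2+1$ for even $r$ and $\sqrt{r+3}$ for odd $r$. Passing from ten steps per Jacobian to eleven lowers the order from 6 to $\sqrt{14}$.

## VI. CONCLUSIONS

Under Assumption 1, the guaranteed order of the NSLM method grows linearly in $r$ at a nondegenerate solution, grows like $\sqrt r$ with one degenerate index, and stays at 2 with two or more. For the values $r=4$ and $\delta=1.8$ used in [6], these orders are $5$, $2\sqrt2$, and $2$. The middle value rises to 3 under Assumption 2.

The results are asymptotic for fixed $r$ and do not measure the savings from Jacobian reuse far from a solution. One case is not settled. For even $r\ge4$ and $\delta>1$, the example attaining $q_r$ has only a Lipschitz Jacobian. The worst order over analytic mappings with one degenerate index, including those that violate Assumption 2, lies between $q_r$ and $\hat q_r$ and is not determined here.
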